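# A Cube-Root Max-Flow Min-Cut Theorem for General Commodities in Series-Parallel Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

In the general multicommodity flow problem each of $k$ commodities has many sources and many sinks, and any source of a commodity may serve any of its sinks. We ask by what factor the minimum congestion in an undirected network can exceed the congestion of the most congested cut. If every commodity has a single source, this gap is at most 2 on series-parallel networks. For general commodities the standard bounds on $n$ nodes are $\sqrt{k}$ and $O(\log n)$, and neither uses the structure of the network.

In this paper, we prove that the worst-case gap on series-parallel networks is $\Theta(\min\{k^{1/3},\log n\})$. We also prove that the cube root does not extend to planar networks: on sufficiently large square grids with unit capacities, the gap can be $\Omega(k^{3/7}/\log k)$. The exponent for planar networks thus lies between $3/7$ and $1/2$. We do not determine it.

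## 1 Introduction

A commodity such as fuel or grain is produced at many nodes of a network and consumed at many others, and a consumer does not care which producer supplies it. Leighton, Makedon, Plotkin, Stein, Tardos and Tragoudas [14] call the problem of shipping $k$ such commodities the *general* multicommodity flow problem. In the *simple* problem, each commodity has one source and one sink. In both cases one wants the least factor $\lambda^*$ by which the capacities must be multiplied so that all demands can be met.

Every cut gives a lower bound on $\lambda^*$: add up the net amounts of the commodities that must cross it, and divide by its capacity. Let $\kappa^*$ be the best such bound. We call $\lambda^*/\kappa^*$ the *gap*.

The algorithms of [14] approximate $\lambda^*$ for general commodities, with running times governed by $k$. The results on most congested cuts in that paper, however, are for simple commodities. The two cases differ even on a 4-cycle with unit capacities, where simple commodities have gap 1 [19]. The three demand vectors $(1,-1,1,-1)$, $(1,0,-1,0)$ and $(0,1,0,-1)$ have $\kappa^*=1$. Each uses at least two of the four units of capacity, so $\lambda^*\ge 3/2$.

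In this paper, we ask how fast the gap grows with the number of general commodities in networks whose gap for simple commodities is bounded. We settle the question for series-parallel networks. (All networks are undirected, $n$ is the number of nodes, and series-parallel means having no $K_4$ minor.)

**Theorem 1.1** Every instance with $k$ general commodities on an $n$-node series-parallel network has gap $O(\min\{k^{1/3},\log n\})$. For all $k\ge1$ and $n\ge2$, some series-parallel instance with unit capacities, at most $n$ nodes and at most $k$ commodities has gap $\Omega(\min\{k^{1/3},\log n\})$.

For simple commodities, the worst-case gaps of series-parallel and planar networks differ by only a constant factor [20]. For general commodities they differ by a power of $k$.

**Theorem 1.2** For every $k\ge2$ there is an instance with at most $k$ general commodities, on a sufficiently large square grid with unit capacities, whose gap is $\Omega(k^{3/7}/\log k)$.

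We have no matching upper bound for Theorem 1.2. In terms of $k$ alone, the best we know for planar networks is the bound $\sqrt k$ that holds in all networks.

Most earlier work concerns simple commodities. Following Leighton and Rao [15], their worst-case gap was shown to be $\Theta(\log k)$ [1, 16], and Günlük [10] extended the upper bound to $k$ single-source commodities. Gupta, Newman, Rabinovich and Sinclair [11] proved a constant bound for series-parallel networks, and the optimal constant is 2 [5, 13]. A recent preprint [20] proves a constant bound for planar networks.

For general commodities, two upper bounds follow from standard arguments, which we recall in Section 2. The bound $\sqrt k$ comes from the sum-and-difference proof of Hu's two-commodity theorem [12], and is the usual estimate for the projection constant of $\ell_1^k$ [9]. The bound $O(\log n)$ comes from embedding transportation costs into $L_1$ through random trees [6, 7]. Lower bounds for such embeddings were proved for grids in [18] and for diamond graphs in [2], and Gartland and Ostrovskii [8] raised both to $\Omega(\log n)$. In our terms, their proof gives gap $\Omega(\log n)$ with a number of commodities polynomial in $n$, which is a bound of $\Omega(\log k)$. Theorem 1.1 shows that $\Theta(\log^3 n)$ commodities are necessary and sufficient for gap $\Omega(\log n)$ on series-parallel networks. We have found no earlier study of the dependence on $k$ for either class of networks.

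Our upper bound, like those of [11, 5], is an induction over series and parallel compositions. It differs in that it must follow all signed combinations of the commodities at once. We summarize a two-terminal subnetwork by a concave function on the $k$-dimensional cube. An uncrossing argument shows that the slopes of this function are small in the $\ell_1$ norm, and this allows the induction to move its base point in the cube cheaply. Staying within Euclidean distance $A$ of a base point costs $O(A)$, and the moves cost $O(k/A^2)$ in total. The two costs balance at $A=k^{1/3}$.

Section 3 proves the upper bound, Section 4 the matching lower bound, and Section 5 treats the grid. We have not optimized constants.

## 2 Preliminaries and Definitions

An instance consists of an undirected graph $G=(V,E)$, a capacity $u(e)\ge0$ for every edge, and a real demand $b_j(v)$ for every commodity $j=1,\dots,k$ and node $v$, with $\sum_v b_j(v)=0$. Negative demands are supplies. We assume that the edges of positive capacity connect $V$ and that some demand is nonzero. We write $b(v)\in\mathbf R^k$ for the vector of demands at $v$, and $b(S)=\sum_{v\in S}b(v)$.

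Orient the edges arbitrarily. A *flow* assigns a vector $f(e)\in\mathbf R^k$ to every edge so that the net inflow at each node $v$ is $b(v)$. We let $\lambda^*$ be the least $\lambda$ for which some flow has $\|f(e)\|_1\le\lambda u(e)$ on all edges. With $\Gamma(S)$ denoting the set of edges leaving $S$, we let

$$\kappa^*=\max_{\emptyset\ne S\ne V}\frac{\|b(S)\|_1}{u(\Gamma(S))}.$$

Clearly $\kappa^*\le\lambda^*$. For $k=1$ equality holds, by the max-flow min-cut theorem. Linear programming duality gives the following description of $\lambda^*$.

**Theorem 2.1** The value $\lambda^*$ is the least $\lambda$ such that every function $\phi:V\to\mathbf R^k$ satisfies

$$(1)\qquad \sum_{v\in V}\langle b(v),\phi(v)\rangle\le\lambda\sum_{vw\in E}u(vw)\,\|\phi(v)-\phi(w)\|_\infty .$$

We call $\phi$ a *price function*. A length function $\ell$ on the edges *dominates* $\phi$ if $\ell(vw)>\|\phi(v)-\phi(w)\|_\infty$ on every edge. To prove (1), it suffices to bound its left side by $\lambda\sum_e u(e)\ell(e)$ for every dominating $\ell$.

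The letter $\sigma$ denotes a vector in $\{\pm1\}^k$, and $\mathbf E$ denotes the average over all such vectors. The next lemma records the two standard bounds.

**Lemma 2.2** In every network the gap is at most $\sqrt k$, and it is $O(\log n)$.

*Proof:* For each $\sigma$, the single commodity with demands $\langle\sigma,b(v)\rangle$ has a flow $g_\sigma$ with $|g_\sigma(e)|\le\kappa^*u(e)$. Then $f(e)=\mathbf E[\sigma g_\sigma(e)]$ is a flow for $b$. Bessel's inequality gives $\|f(e)\|_2\le\kappa^*u(e)$, and the first bound follows.

For the second, let $\ell$ dominate $\phi$. By [7] there is a random edge-weighted tree $T$ containing $V$ whose distances $d_T$ are at least the $\ell$-distances, and at most $O(\log n)$ times as large in expectation. Let $S_a\subseteq V$ be one side of the tree edge $a$, and $w_a$ its weight. Each coordinate of $\phi$ is 1-Lipschitz for $d_T$. Hence the left side of (1) is at most

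$$\sum_a w_a\|b(S_a)\|_1\le\kappa^*\sum_{vw\in E}u(vw)\,d_T(v,w).$$

Now take expectations. ∎

A *two-terminal network* with terminals $s,t$ is either a single edge $st$, or is composed of two smaller two-terminal networks. A *parallel* composition identifies their first terminals and also their second terminals. A *series* composition identifies the second terminal of one with the first terminal of the other.

Every graph without a $K_4$ minor is a spanning subgraph of a 2-tree, and every 2-tree is a two-terminal network. Adding edges of capacity zero changes neither $\lambda^*$ nor $\kappa^*$. We may therefore assume that a series-parallel network is a two-terminal network, and we call the networks that occur in its construction its *pieces*.

## 3 The Upper Bound for Series-Parallel Networks

In this section we show that $\lambda^*\le681\,k^{1/3}\kappa^*$ on series-parallel networks. Section 3.1 summarizes each piece by a concave function, and Section 3.2 studies a weighted average of such functions. Section 3.3 proves the inequality needed at a series composition, and Section 3.4 carries out the induction.

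Throughout, we scale the demands so that $\kappa^*=1/3$, and we set
$$A=k^{1/3},\qquad Q=[-1,1]^k.$$

### 3.1 The Profile of a Piece

Let $N$ be a piece with terminals $s,t$, and let $N^\circ$ be the set of its other nodes. Every edge of $G$ at a node of $N^\circ$ belongs to $N$. For $X\subseteq N^\circ$, let $c_N(X)$ be the capacity of the edges of $N$ that leave $X\cup\{t\}$. Define

$$U_N=\min_{X\subseteq N^\circ}c_N(X),\qquad h_N(p)=\min_{X\subseteq N^\circ}\{c_N(X)-\langle p,b(X)\rangle\}\quad\text{for }p\in Q.$$

We call $h_N$ the *profile* of $N$.

Say that a function $h:Q\to\mathbf R$ is *$U$-tame* if $h\ge0$ and every $p\in Q$ has a vector $\gamma(p)$ such that

$$(2)\qquad \|\gamma(p)\|_1\le U\quad\text{and}\quad h(p')\le h(p)+\langle\gamma(p),p'-p\rangle\ \text{ for all }p'\in Q.$$

In particular, any two values of a $U$-tame function differ by at most $2U$.

**Lemma 3.1** The profile $h_N$ is the sum of a linear function and a $U_N$-tame function.

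*Proof:* Fix $X_0$ with $c_N(X_0)=U_N$, and let $h(p)=h_N(p)+\langle p,b(X_0)\rangle$. Cuts in an undirected graph satisfy
$$u(\Gamma(S\setminus S'))+u(\Gamma(S'\setminus S))\le u(\Gamma(S))+u(\Gamma(S')).$$
Apply this inside $N$ to $X\cup\{t\}$ and $X_0\cup\{t\}$. The two set differences lie in $N^\circ$, so their cuts in $N$ and in $G$ coincide. Since $\kappa^*=1/3$,

$$\|b(X)-b(X_0)\|_1\le\|b(X\setminus X_0)\|_1+\|b(X_0\setminus X)\|_1\le\tfrac13\,(c_N(X)+U_N).$$

Now let $X$ attain the minimum that defines $h_N(p)$. Then

$$U_N\ \ge\ h(p)=c_N(X)-\langle p,b(X)-b(X_0)\rangle\ \ge\ \tfrac23c_N(X)-\tfrac13U_N\ \ge\ 0 .$$

It follows that $c_N(X)\le2U_N$. Thus $\gamma(p)=b(X_0)-b(X)$ has $\ell_1$ norm at most $U_N$. The second part of (2) holds because $X$ is also a candidate in the minimum at $p'$. ∎

### 3.2 Averaging a Profile

We need bounded weights on $\{\pm1\}^k$ with a prescribed first moment. We use the imaginary Riesz product of Salem and Zygmund [21]. Let
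$$B=\{x\in\mathbf R^k:\ \|x\|_2\le A,\ \|x\|_\infty\le2\},$$
and, with $\mathrm i=\sqrt{-1}$, let

$$W_x(\sigma)=A\cdot\operatorname{Im}\prod_{j=1}^k\Bigl(1+\frac{\mathrm i\,\sigma_jx_j}{A}\Bigr).$$

For $x\in B$, this product and all its subproducts have modulus at most $e^{1/2}<2$. Together with the expansion of the product, this gives

$$(3)\qquad |W_x(\sigma)|\le2A,\qquad \mathbf E[W_x(\sigma)]=0,\qquad \mathbf E[\sigma W_x(\sigma)]=x .$$

The next lemma says that averaging a tame function against $W_x$ gives a nearly linear function of $x$. A direct estimate of the second derivative would have $A$ in the denominator. We gain a second factor $A$ by estimating the third derivative instead.

**Lemma 3.2** Let $h$ be $U$-tame and let $\Phi(x)=\mathbf E[W_x(\sigma)h(\sigma)]$. For all $x,x'\in B$,

(a) $\|\nabla\Phi(x)\|_1\le4U$ and $|\Phi(x)|\le8U$;

(b) $\Phi(x')\ge\Phi(x)+\langle\nabla\Phi(x),x'-x\rangle-28U\|x'-x\|_2^2/A^2$.

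*Proof:* Let $F_1,\dots,F_k$ be functions of $\sigma$ such that $F_j$ does not depend on $\sigma_j$. We first show that

$$(4)\qquad \sum_j\bigl|\mathbf E[\sigma_jh(\sigma)F_j]\bigr|\le2U\cdot\mathbf E\max_j|F_j| .$$

Let $\sigma^{(j)}$ be $\sigma$ with its $j$th sign reversed. By (2),
$$|h(\sigma)-h(\sigma^{(j)})|\le2|\gamma_j(\sigma)|+2|\gamma_j(\sigma^{(j)})|.$$
Therefore
$$\bigl|\mathbf E[\sigma_jh(\sigma)F_j]\bigr|=\tfrac12\bigl|\mathbf E[\sigma_j(h(\sigma)-h(\sigma^{(j)}))F_j]\bigr|\le2\,\mathbf E\bigl[|\gamma_j(\sigma)|\,|F_j|\bigr].$$
Summing over $j$ proves (4).

Let $R_j(x)=\prod_{l\ne j}(1+\mathrm i\sigma_lx_l/A)$, which does not depend on $\sigma_j$. Then

$$(5)\qquad \partial_j\Phi(x)=\mathbf E[\sigma_jh(\sigma)\operatorname{Re}R_j(x)].$$

Since $|R_j(x)|\le2$ on $B$, inequality (4) gives $\|\nabla\Phi(x)\|_1\le4U$. The rest of (a) follows from $\Phi(0)=0$ and $\|x\|_\infty\le2$.

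For (b), fix $z\in\mathbf R^k$ and let $\partial_z$ be the derivative in the direction $z$. With $w_l=\sigma_lz_l/(1+\mathrm i\sigma_lx_l/A)$, we have

$$\partial_z^2R_j(x)=-\frac{R_j(x)}{A^2}\Bigl[\Bigl(\sum_{l\ne j}w_l\Bigr)^2-\sum_{l\ne j}w_l^2\Bigr].$$

The $w_l$ are independent, $|w_l|\le|z_l|$, and $|\mathbf Ew_l|\le|z_lx_l|/A$. For $x\in B$, their sum $w=\sum_lw_l$ therefore satisfies
$$\mathbf E|w|^2\le\|z\|_2^2+\|z\|_2^2\|x\|_2^2/A^2\le2\|z\|_2^2.$$
For every $j$, the expression in square brackets has modulus at most $2|w|^2+3\|z\|_2^2$. Hence
$$\mathbf E\max_j|\partial_z^2R_j(x)|\le14\|z\|_2^2/A^2.$$
Apply $\partial_z^2$ to (5) and use (4). This gives $\|\nabla\partial_z^2\Phi\|_1\le28U\|z\|_2^2/A^2$ throughout $B$.

The function $\Phi$ is odd, so $\partial_z^2\Phi(0)=0$. Integrating along the segment from $0$ to a point of $B$ shows that $|\partial_z^2\Phi|\le56U\|z\|_2^2/A^2$ on $B$. As $B$ is convex, Taylor's theorem with $z=x'-x$ gives (b). ∎

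### 3.3 Splitting a State

A *state* is a triple $\Sigma=(L,y,p)$ consisting of a *length* $L>0$, a *slope* $y\in Q$ and a *base point* $p\in Q$, such that $\|y-p\|_2\le A$. Note that $y-p\in B$. In the induction, $Ly$ will be the difference between the prices of the two terminals of a piece.

A state defines a linear functional $\Lambda_\Sigma$ on functions $h:Q\to\mathbf R$, and a number $\Psi_\Sigma$:

$$\Lambda_\Sigma(h)=L\Bigl(h(p)+\mathbf E\bigl[(2A+W_{y-p}(\sigma))\,h(\sigma)\bigr]\Bigr),$$

$$\Psi_\Sigma=\frac{28L}{A^2}\Bigl(6k+2\|y\|_2^2-\|y-p\|_2^2\Bigr).$$

By (3), $\Lambda_\Sigma$ is *monotone*: $h\le h'$ implies $\Lambda_\Sigma(h)\le\Lambda_\Sigma(h')$. Using (3) and $A^2\le k=A^3$, we also have, for every $\beta\in\mathbf R^k$,

$$(6)\qquad \Lambda_\Sigma(1)\le3AL,\qquad \Lambda_\Sigma(\langle\beta,\cdot\rangle)=\langle\beta,Ly\rangle,\qquad 140AL\le\Psi_\Sigma\le224AL .$$

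The number $\Psi_\Sigma$ is a potential that pays for the curvature in Lemma 3.2 and for moving the base point. This use of a potential follows Burkholder's method for martingale inequalities [4].

**Lemma 3.3** Let $\Sigma=(L,y,p)$ be a state. Let $L_1,L_2>0$ and $y_1,y_2\in Q$ satisfy
$$L_1+L_2\ge L,\qquad L_1y_1+L_2y_2=Ly.$$
For $\nu=1,2$ define the state $\Sigma_\nu=(L_\nu,y_\nu,p_\nu)$, where $p_\nu=p$ if $\|y_\nu-p\|_2\le A$, and $p_\nu=y_\nu$ otherwise. If $h$ is the sum of a linear function and a $U$-tame function, then

$$\Lambda_\Sigma(h)+U\Psi_\Sigma\ \le\ \sum_{\nu=1,2}\bigl(\Lambda_{\Sigma_\nu}(h)+U\Psi_{\Sigma_\nu}\bigr).$$

*Proof:* By (6), a linear function contributes equally to the two sides, so we may assume that $h$ is $U$-tame. Write the left side as $L\cdot Z(y,p)$, where

$$Z(y,p)=h(p)+2A\,\mathbf E[h(\sigma)]+\Phi(y-p)+\frac{28U}{A^2}\Bigl(6k+2\|y\|_2^2-\|y-p\|_2^2\Bigr).$$

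The gradient of $Z$ with respect to $y$ is $\zeta=\nabla\Phi(y-p)+56U(y+p)/A^2$. We claim that

$$(7)\qquad Z(y_\nu,p_\nu)\ge Z(y,p)+\langle\zeta,y_\nu-y\rangle .$$

With $p$ held fixed, the last term of $Z$ is a quadratic function of the slope. At $y_\nu$ it exceeds its tangent at $y$ by exactly $28U\|y_\nu-y\|_2^2/A^2$. If $p_\nu=p$, then (7) follows from Lemma 3.2(b).

Otherwise $\|y_\nu-p\|_2>A$, and moving the base point to $y_\nu$ raises the last term by more than $28U$. The first term falls by at most $2U$. By Lemma 3.2(a), the third term becomes
$$\Phi(0)=0\ \ge\ \Phi(y-p)+\langle\nabla\Phi(y-p),y_\nu-y\rangle-16U.$$
The gain exceeds the total loss of $18U$, so (7) holds in this case too.

Let $\Delta=L_1+L_2-L\ge0$, so that $\sum_\nu L_\nu(y_\nu-y)=-\Delta y$. Multiplying (7) by $L_\nu$ and adding gives

$$\sum_\nu L_\nu Z(y_\nu,p_\nu)\ \ge\ L\,Z(y,p)+\Delta\bigl(Z(y,p)-\langle\zeta,y\rangle\bigr).$$

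Since $h\ge0$, monotonicity and (6) give $Z(y,p)\ge140AU$. On the other hand, $\langle\zeta,y\rangle\le4U+112AU\le116AU$. The term containing $\Delta$ is therefore nonnegative. ∎

### 3.4 Putting It Together

Fix a price function $\phi$ and a length function $\ell$ that dominates it. For a piece $N$ with terminals $s,t$, let $L_N$ be the length of a shortest path from $s$ to $t$ in $N$, and let

$$P_N=\sum_{v\in N^\circ}\langle b(v),\phi(v)-\phi(s)\rangle .$$

A state $(L,y,p)$ *fits* $N$ if $L\le L_N$ and $Ly=\phi(t)-\phi(s)$.

**Lemma 3.4** If the state $\Sigma$ fits the piece $N$, then

$$(8)\qquad P_N+\Lambda_\Sigma(h_N)+U_N\Psi_\Sigma\ \le\ 227A\sum_{e\in N}u(e)\ell(e).$$

*Proof:* We use induction on $N$. If $N$ is a single edge $e$, then $P_N=0$, the profile is the constant $U_N=u(e)$, and $L\le\ell(e)$. So (8) follows from (6).

If $N$ is the parallel composition of $N_1$ and $N_2$, then $\Sigma$ fits both. Each of $P_N$, $h_N$ and $U_N$ is the sum of the corresponding quantities for $N_1$ and $N_2$. We add the two inequalities.

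Let $N$ be the series composition of $N_1$, with terminals $s,v$, and $N_2$, with terminals $v,t$. Set
$$L_\nu=L_{N_\nu},\qquad y_1=\frac{\phi(v)-\phi(s)}{L_1},\qquad y_2=\frac{\phi(t)-\phi(v)}{L_2}.$$
These slopes lie in $Q$ because $\ell$ dominates $\phi$, and $L_1+L_2=L_N\ge L$. Lemma 3.3 thus provides states $\Sigma_1,\Sigma_2$, and these fit $N_1,N_2$.

Let $\beta=b(v)+b(N_2^\circ)$. Then
$$P_N=P_{N_1}+P_{N_2}+\langle\beta,L_1y_1\rangle .$$
In the definitions of $h_N$ and $U_N$, consider the sets $X_1\cup\{v\}\cup N_2^\circ$ with $X_1\subseteq N_1^\circ$, and the sets $X_2\subseteq N_2^\circ$. They show that
$$h_N\le h_{N_1}-\langle\beta,\cdot\rangle,\qquad h_N\le h_{N_2},\qquad U_N\le\min\{U_{N_1},U_{N_2}\}.$$
By Lemma 3.1 we may apply Lemma 3.3 to $h_N$ with $U=U_N$. Monotonicity and (6) then give

$$\Lambda_\Sigma(h_N)+U_N\Psi_\Sigma\ \le\ -\langle\beta,L_1y_1\rangle+\sum_{\nu=1,2}\bigl(\Lambda_{\Sigma_\nu}(h_{N_\nu})+U_{N_\nu}\Psi_{\Sigma_\nu}\bigr).$$

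Add $P_N$ to both sides and apply the induction hypothesis to $N_1$ and $N_2$. ∎

**Theorem 3.5** On a series-parallel network, $\lambda^*\le681\,k^{1/3}\kappa^*$.

*Proof:* Apply Lemma 3.4 to $N=G$, with $L=L_G$ and $p=y=(\phi(t)-\phi(s))/L$. Since $\kappa^*\le1$, we have $c_G(X)\ge\|b(X)+b(t)\|_1$ for every $X\subseteq G^\circ$. Hence $h_G\ge\langle b(t),\cdot\rangle$ on $Q$, and so
$$\Lambda_\Sigma(h_G)\ge\langle b(t),\phi(t)-\phi(s)\rangle.$$
The demands sum to zero, so (8) yields

$$\sum_v\langle b(v),\phi(v)\rangle=P_G+\langle b(t),\phi(t)-\phi(s)\rangle\le227A\sum_{e\in E}u(e)\ell(e).$$

By Theorem 2.1, $\lambda^*\le227A=681\,k^{1/3}\kappa^*$. ∎

Theorem 3.5 and Lemma 2.2 give the upper bound in Theorem 1.1.

## 4 The Lower Bound for Series-Parallel Networks

As in Gartland and Ostrovskii [8], we place Hadamard sign patterns at every scale of a diamond graph. To keep the number of commodities small, we let the pattern of a subgraph depend only on the last few branchings above it.

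The diamond graph $D_0$ is one edge of unit capacity. The graph $D_H$ consists of two parallel *branches*, each made of two copies of $D_{H-1}$ in series. For $H\ge1$ it has $4^H$ edges and at most $4^H$ nodes.

Unfolding the definition $i$ times exhibits $4^i$ copies of $D_{H-i}$, which we call the *cells of depth $i$*. A cell $C$ has terminals $s(C),t(C)$ and an address $(\beta_1,\alpha_1,\dots,\beta_i,\alpha_i)$. Here $\beta_l\in\{0,1\}$ selects a branch, and $\alpha_l=+1$ or $-1$ selects its first or second half. We put $\beta_l=0$ for $l\le0$.

Let $r=2^d$ be the least power of two with $r\ge H^2$. There is one commodity $(i,c)$ for every $1\le i\le H$ and $c\in\{0,1\}^d$, so there are fewer than $2H^3$ commodities. For a cell $C$ of depth $i$, let

$$\chi_c(C)=\alpha_i\,(-1)^{c_1\beta_i+c_2\beta_{i-1}+\dots+c_d\beta_{i-d+1}} .$$

Each such cell adds $2^{H-i}\chi_c(C)/r$ to the demand of commodity $(i,c)$ at $t(C)$, and subtracts the same amount at $s(C)$.

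**Lemma 4.1** This instance has $\lambda^*\ge H$.

*Proof:* We define the price of commodity $(i,c)$ on each cell $C$ of depth $i$. If $\alpha_i=+1$, it is $\chi_c(C)$ times the distance from $s(C)$. If $\alpha_i=-1$, it is $-\chi_c(C)$ times the distance to $t(C)$. Distances count edges within $C$.

The definitions agree at the middle node of a branch, and they vanish at the terminals of all cells of depth $i-1$. So the prices are well defined. They change by 1 across each edge, and by $2^{H-i}\chi_c(C)$ from $s(C)$ to $t(C)$.

Each commodity thus contributes $4^i\cdot4^{H-i}/r$ to the left side of (1), for a total of $H4^H$. The sum on the right side is $4^H$. ∎

**Lemma 4.2** This instance has $\kappa^*\le5$.

*Proof:* Fix a set $S$, and call a cell *split* if exactly one of its terminals is in $S$. Only split cells contribute to $b(S)$. A split cell of depth less than $H$ has exactly one split child in each of its two branches. Hence the split cells form a forest of complete binary trees, whose leaves are the edges of $\Gamma(S)$.

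Consider a tree whose root has depth $i_0$. It has $2^{H-i_0}$ leaves. At depth $i=i_0+m\ge1$ it has $2^m$ cells, one for each choice of $\beta_{i_0+1},\dots,\beta_i$.

Let $m'=\min\{m,d\}$ and $\chi(C)=(\chi_c(C))_c\in\{\pm1\}^r$. The $2^m$ cells fall into $2^{m'}$ classes of equal size, according to their last $m'$ branchings. The vectors $\chi(C)$ agree up to sign within a class, and are orthogonal for different classes. Any signed sum of these $2^m$ vectors therefore has $\ell_2$ norm at most $\sqrt r\,2^{m-m'/2}$, and $\ell_1$ norm at most $r\,2^{m-m'/2}$.

So these cells contribute at most $2^{H-i_0}2^{-m'/2}$ to $\|b(S)\|_1$. Summing over the at most $H$ depths, the tree contributes at most

$$2^{H-i_0}\Bigl(\sum_{m\ge0}2^{-m/2}+\frac H{\sqrt r}\Bigr)\le5\cdot2^{H-i_0}.$$

Summing over the trees gives $\|b(S)\|_1\le5\,u(\Gamma(S))$. ∎

The gap is thus at least $H/5$. Take the largest $H\ge1$ with $2H^3\le k$ and $4^H\le n$. If there is no such $H$, then $\min\{k^{1/3},\log n\}$ is bounded and a single edge suffices. This completes the proof of Theorem 1.1.

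## 5 A Larger Gap in the Planar Grid

In Section 4, each level of $r$ commodities adds 1 to the lower bound on $\lambda^*$ and about $r^{-1/2}$ to the upper bound on $\kappa^*$. In the plane, the levels can point in different directions. We show that a level then adds only about $r^{-3/4}$ to the bound on $\kappa^*$, up to logarithmic factors.

We shall describe demands as divergences of vector fields. If a field oscillates rapidly in a direction $m$, then to leading order only its component along $m$ contributes to the divergence, and the other component is free. Oscillations on widely separated scales behave like the steps of a martingale. In Section 5.1 we use the free components to keep such a martingale bounded. Sections 5.2 and 5.3 convert it into a network.

In this section $|\cdot|$ is the Euclidean norm in the plane, and $m^\perp$ is $m$ rotated counterclockwise by a right angle. Let $r$ be a sufficiently large integer, and set

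$$\xi=\sqrt{\frac{8\ln r}{r}},\qquad J=\Bigl\lfloor\frac1\xi\Bigr\rfloor,\qquad K=\Bigl\lfloor\frac1{\sqrt\xi\,\ln r}\Bigr\rfloor,\qquad H=JK .$$

There are $H\le r$ *levels*, with $r$ commodities each. Thus $k=Hr=\Theta((r/\ln r)^{7/4})$, and

$$(9)\qquad H=\Theta(k^{3/7}/\log k).$$

### 5.1 A Bounded Martingale

Call two vectors in $\{\pm1\}^r$ *correlated* if their inner product exceeds $\xi r$ in absolute value. By Hoeffding's inequality, a uniformly random vector is correlated with a fixed one with probability at most $2r^{-4}\le r^{-3}$.

**Lemma 5.1** There are $c_1,\dots,c_{r^2}\in\{\pm1\}^r$ such that every vector in $\{\pm1\}^r$ is correlated with $c_\rho$ for fewer than $r$ indices $\rho$.

*Proof:* Choose them independently at random. The probability of failure is at most $2^r(r^2)^r(r^{-3})^r<1$. ∎

Consider an experiment with $3h$ independent uniform choices, where $h=H$ is the number of levels. At level $i$ we choose, in this order,
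$$\tau_i\in\{\pm1\}^r,\qquad \rho_i\in\{1,\dots,r^2\},\qquad \alpha_i\in\{\pm1\}.$$
Let $e_i$ be the unit vector at angle $\pi i/K$. The three steps of level $i$ have the directions
$$m_{3i-2}=e_i,\qquad m_{3i-1}=e_i^\perp,\qquad m_{3i}=e_i.$$

Divide a sign vector $\sigma\in\{\pm1\}^k$ into blocks $\sigma^1,\dots,\sigma^H$ of length $r$. Let $\mu_i=\langle\sigma^i,\tau_i\circ c_{\rho_i}\rangle/r$, where $\circ$ is the coordinatewise product.

**Lemma 5.2** For every $\sigma$ there is a martingale $0=g_0,g_1,\dots,g_{3H}$ in $\mathbf R^2$, adapted to this experiment, such that always $|g_{3H}|\le6$ and

$$(10)\qquad \langle g_t-g_{t-1},m_t\rangle=\begin{cases}\alpha_i\mu_i&\text{if }t=3i,\\ 0&\text{if $t$ is not a multiple of 3.}\end{cases}$$

*Proof:* Write $\mu_i=\mu_i'+\mu_i''$, where $\mu_i'=\mu_i$ if $|\mu_i|\le\xi$, and $\mu'_i=0$ otherwise. Condition (10) is linear, so we construct one martingale for each part and add them.

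*The small parts.* This martingale moves only at the third step of each level. Group the levels into $J$ rounds of $K$ consecutive levels. In each round, the lines spanned by the $e_i$ are equally spaced.

Let $g$ be the value at the start of a round, and let $w$ be a unit vector perpendicular to $g$. At one level of the round that minimizes $|\langle w,e_i\rangle|$, move by $\alpha_i\mu_i'e_i$. At every other level, move by $\alpha_i\mu_i'w/\langle w,e_i\rangle$. These moves have conditional mean zero and satisfy (10) for $\mu_i'$.

Among the other $K-1$ lines, the $l$th closest to the line of $w^\perp$ makes an angle of at least $l\pi/(2K)$ with it. For that line $|\langle w,e_i\rangle|\ge l/K$. The total movement along $w$ in the round is thus at most $\xi K(1+\ln K)\le\sqrt\xi$.

The round therefore ends at a point of norm at most $\sqrt{|g|^2+\xi}+\xi$. By induction, the norm after $j$ rounds is at most $\sqrt{j\xi}+j\xi$. For $j=J$ this is at most 2.

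*The large parts.* Call the pair $(\tau_i,\rho_i)$ *bad* if $\sigma^i\circ\tau_i$ is correlated with $c_{\rho_i}$, that is, if $|\mu_i|>\xi$. Call $\tau_i$ *bad* if it belongs to some bad pair, and use *good* for the opposite in both cases. By the union bound, $\tau_i$ is bad with probability at most $1/r$. By Lemma 5.1, given any $\tau_i$, the pair is bad with probability at most $1/r$.

At level $i$, write the current value in the basis $e_i,e_i^\perp$, and make the following three moves.

1. If $\tau_i$ is bad, set the $e_i^\perp$ component to zero. Otherwise divide it by the probability that $\tau_i$ is good.
2. If the pair is bad, set the $e_i$ component to zero. Otherwise divide it by the probability, given $\tau_i$, that the pair is good.
3. Add $\alpha_i\mu_i''e_i$.

Each move has conditional mean zero, and (10) holds for $\mu_i''$. If the pair is bad, the first two moves erase the value, and the level ends with norm at most 1. If it is good, then $\mu_i''=0$, and the norm grows by a factor of at most $r/(r-1)$. The final norm is at most $(r/(r-1))^H\le4$. ∎

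### 5.2 From Martingales to Vector Fields

Replacing independent random choices by oscillations of rapidly increasing frequency is a standard device, used in Bourgain's transference argument [3] and in the theory of laminates [17]. We give the details that we need.

**Lemma 5.3** There are smooth functions $\phi_1,\dots,\phi_k$, compactly supported in the open unit square, with $|\nabla\phi_j|\le2$ and $\int|\nabla\phi_j|^2>1/2$, that have the following property. For every $\sigma$ there is a smooth vector field $Y_\sigma$, compactly supported in the open square, such that

$$|Y_\sigma|\le7,\qquad \operatorname{div}Y_\sigma=\frac1r\sum_j\sigma_j\operatorname{div}\nabla\phi_j .$$

*Proof:* Encode the $t$th choice by a point $\theta_t\in\mathbf R/\mathbf Z$, dividing the circle into equal arcs. Random variables then become functions on the torus $(\mathbf R/\mathbf Z)^{3H}$.

If $j$ is the $l$th commodity of level $i$, let $t(j)=3i$, and let $a_j$ be the $l$th coordinate of $\alpha_i(\tau_i\circ c_{\rho_i})$. The functions $a_j$ do not depend on $\sigma$. For a given $\sigma$, let $\eta_t=\langle g_t-g_{t-1},m_t^\perp\rangle$. Lemma 5.2 says that

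$$(11)\qquad \Bigl|\frac1r\sum_j\sigma_ja_jm_{t(j)}+\sum_t\eta_tm_t^\perp\Bigr|\le6 .$$

The function $\eta_t$, and each $a_j$ with $t(j)=t$, depends only on $\theta_1,\dots,\theta_t$ and has mean zero in $\theta_t$.

Convolve all these functions with one smooth probability density on the torus. This preserves the properties just stated, the inequality (11), and the bound $|a_j|\le1$. If the density is sufficiently concentrated, then $\int a_j^2\ge3/4$ for all $j$. Because the means vanish, we can write
$$a_j=\partial C_j/\partial\theta_{t(j)},\qquad \eta_t=\partial I_t/\partial\theta_t,$$
where $C_j$ and $I_t$ are smooth functions on the torus that depend only on the first $t(j)$ and the first $t$ coordinates, respectively.

Fix a smooth function $0\le\omega\le1$, compactly supported in the open square, with $\int\omega^2\ge3/4$. For a large number $M$, let $\theta(x)$ be the point of the torus with coordinates $M^t\langle m_t,x\rangle$. Define

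$$\phi_j(x)=\omega(x)M^{-t(j)}C_j(\theta(x)),\qquad \psi(x)=\omega(x)\sum_tM^{-t}I_t(\theta(x)).$$

By the chain rule, uniformly in $x$ as $M\to\infty$,

$$\nabla\phi_j=\omega\,a_j(\theta(x))\,m_{t(j)}+O(1/M),\qquad \nabla\psi=\omega\sum_t\eta_t(\theta(x))\,m_t+O(1/M).$$

Let $Y_\sigma=\frac1r\sum_j\sigma_j\nabla\phi_j+(\nabla\psi)^\perp$. The field $(\nabla\psi)^\perp$ has divergence zero, so $Y_\sigma$ has the required divergence. By (11), $|Y_\sigma|\le6+O(1/M)$.

Finally, every continuous function $F$ on the torus satisfies
$$\int\omega(x)^2F(\theta(x))\,dx\ \longrightarrow\ \int\omega^2\cdot\int F\qquad(M\to\infty).$$
For a character with integer frequency vector $z\ne0$ this is the Riemann–Lebesgue lemma, since $|\sum_tz_tM^tm_t|\to\infty$. The general case follows by uniform approximation. Taking $F=a_j^2$ shows that $\int|\nabla\phi_j|^2$ tends to a limit of at least $9/16$.

There are finitely many $j$ and $\sigma$, so one sufficiently large $M$ serves them all. ∎

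### 5.3 From Vector Fields to a Network

*Proof of Theorem 1.2:* Divide the unit square into $D\times D$ equal squares. These are the nodes of the grid, and two of them are joined by an edge of unit capacity if they share a side. Define

$$b_j(v)=-\frac Dr\int_v\operatorname{div}\nabla\phi_j .$$

The demands of each commodity sum to zero, because $\phi_j$ has compact support.

Let $S$ be a set of nodes, viewed as a region. Its boundary inside the open unit square has length $u(\Gamma(S))/D$. By the divergence theorem, for every $\sigma$,

$$\langle\sigma,b(S)\rangle=-D\int_S\operatorname{div}Y_\sigma\le7\,u(\Gamma(S)).$$

Maximizing over $\sigma$ gives $\kappa^*\le7$.

Let the price of commodity $j$ at $v$ be the value of $\phi_j$ at the center of $v$. Prices at adjacent nodes differ by at most $2/D$, and there are fewer than $2D^2$ edges. So the sum on the right side of (1) is at most $4D$. As $D\to\infty$, the left side divided by $D$ tends to

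$$-\frac1r\sum_j\int\phi_j\operatorname{div}\nabla\phi_j=\frac1r\sum_j\int|\nabla\phi_j|^2>\frac H2 .$$

Thus $\lambda^*\ge H/8$ for all large $D$, and the gap is at least $H/56$. By (9), this proves the theorem when $k=Hr$. For other large $k$, use the largest $r$ with $Hr\le k$, for which $Hr=\Theta(k)$. For bounded $k$ the claim is trivial. ∎
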